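# Bounding the worst-case ratio of compatible tours for the symmetric traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A tour is *compatible* with a solution $x^*$ of the subtour relaxation if it meets with equality each subtour elimination constraint that $x^*$ meets with equality. Fortini, Letchford, Lodi and Wenger showed that, for metric costs and a basic optimal $x^*$, the best compatible tour can cost almost $5/3$ times the optimum, and they asked for the worst-case ratio. We prove that this ratio lies between 2 and 3, and that it is exactly 2 when $x^*$ is required to be half-integral. The upper bound of 3 appears to be the first constant bound. It holds against the cost of any feasible solution of the relaxation, and a compatible tour satisfying it can be found in polynomial time.

**Keywords** Traveling salesman problem · Subtour relaxation · Minimum cuts · Worst-case analysis

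**Mathematics Subject Classification** 90C27 · 90C59 · 68W25

## 1 Introduction

In the *symmetric traveling salesman problem* (STSP), one is given a complete graph $(V,E)$ on $n\ge3$ vertices with non-negative edge costs $c$, and seeks a cheapest Hamiltonian circuit, or *tour*. The instance is *metric* if the costs obey the triangle inequality. Both exact methods [1] and approximation algorithms rely on the *subtour relaxation*:

$$
\begin{aligned}
\min\quad & c\cdot x\\
\text{s.t.}\quad & x(\delta(\{v\}))=2 && (v\in V) &&(1)\\
& x(\delta(S))\ge2 && (\emptyset\ne S\subsetneq V) &&(2)\\
& 0\le x_e\le1 && (e\in E).
\end{aligned}
$$

Here $x(\delta(S))$ is the total value of the edges with one end in $S$ and the other outside. The feasible region is denoted by SEP($n$). A set $S$ is *tight* at $x$ if (2) holds with equality, and a tour is *compatible* with $x$ if it visits the vertices of every tight set consecutively.

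Fortini et al. [7] proposed computing a basic optimal solution $x^*$ and returning a cheapest tour compatible with it. They found that this heuristic works well in practice, but that its second step is strongly $\mathcal{NP}$-hard. They also gave metric instances, with half-integral $x^*$, on which the ratio of the returned cost to the optimal cost tends to $5/3$. They left open the worst-case ratio for metric instances, and in particular whether it equals $5/3$.

We know of no later improvement of that lower bound, and of no constant upper bound. Wolsey [13] showed that a metric instance has a tour of cost at most $\frac32c\cdot x^*$, and Jin et al. [10] used the hierarchy of tight sets to obtain the factor $4/3$ for half-integral cycle cut instances. These tours, however, need not be compatible. The dynamic program of Burkard et al. [4] finds a best compatible tour, in exponential time in general, but does not bound its cost.

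In this paper we show that the worst-case ratio for metric instances is at least 2 and at most 3, and that it is exactly 2 for half-integral $x^*$.

The rest of the paper is arranged as follows. Sect. 2 reviews how tight sets are nested. In Sect. 3 we construct metric instances with half-integral $x^*$ whose ratio tends to 2 (Theorem 1), and prove a matching upper bound for half-integral points (Theorem 2). In Sect. 4 we give a polynomial-time algorithm that, for metric costs and any $x\in\mathrm{SEP}(n)$, finds a compatible tour of cost at most $3\,c\cdot x$ (Theorem 3). Sect. 5 lists the questions that remain.

Two remarks are in order. First, the instances in [7] have several optimal solutions to the relaxation, and the heuristic must pick a bad one. Our lower bound persists when the optimal solution is unique. Second, our upper bounds do not require $x$ to be basic or optimal.

## 2 The tree of tight sets

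This section fixes notation and recalls the facts on tight sets that we use.

Let $x\in\mathrm{SEP}(n)$. For disjoint sets $A$ and $B$, let $x(A,B)$ be the total value of the edges between them. If $A$, $B$ and $A\cup B$ are all tight, then $x(A,B)=1$. We write $c(u,v)$ for the cost of an edge, with $c(v,v)=0$, and we put
$$w(S)=\sum_{e\subseteq S}c_ex_e .$$

Fix a vertex $r$ and let $V_0=V\setminus\{r\}$. Since complements of tight sets are tight, it suffices to consider the tight subsets of $V_0$. These are shores of minimum cuts, and can be listed in polynomial time. Two sets *overlap* if they intersect and neither contains the other.

**Definition 1** A tight subset of $V_0$ is *strong* if it overlaps no tight subset of $V_0$. The *children* of a strong set are its maximal strong proper subsets. A strong set is *linear* if it has $k\ge3$ children and they can be numbered $U_1,\dots,U_k$ so that $U_i\cup\dots\cup U_j$ is tight for all $i\le j$.

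The set $V_0$ and its singletons are strong. Hence the strong sets form a tree with fewer than $2n$ nodes, and each strong set other than a singleton is partitioned by its children. The following is the PQ-tree form [1] of the cactus representation of minimum cuts.

**Proposition 1** (Dinitz et al. [5]) *Every tight subset of $V_0$ that is not strong is a union of two or more consecutive children of a linear set.*

If $S$ is linear, then
$$x(U_i,U_{i+1})=1\quad(1\le i<k),\qquad x(U_1,V\setminus S)=x(U_k,V\setminus S)=1.\tag{3}$$
This accounts for the whole of each cut $\delta(U_i)$.

An ordering of a strong set $S$ is *compatible* if every tight subset of $S$ occupies consecutive positions. One such ordering is obtained by concatenating compatible orderings of the children, in their numbered order if $S$ is linear. A compatible ordering of $V_0$, closed up through $r$, is a compatible tour.

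**Definition 2** Let $S$ be strong and $s,t\in S$. An *$s$–$t$ route* for $S$ is a sequence $s,v_1,\dots,v_{|S|},t$ in which $v_1,\dots,v_{|S|}$ is a compatible ordering of $S$. Its cost is the sum of the costs between consecutive terms.

We allow $s=v_1$, $t=v_{|S|}$ and $s=t$. For metric costs, *shortcutting* a walk, that is, passing to a subsequence with the same ends, does not increase its cost.

## 3 Some results on half-integral points

In this section we determine the worst-case ratio when all components of $x^*$ lie in $\{0,\frac12,1\}$.

### 3.1 A lower bound on the approximation ratio

As in [7], we join long paths by edges of value $1/2$, and give every edge of positive value the cost 1. We do this recursively, so that the tour is forced into one long jump at each node of a binary tree. The following standard observation will give feasibility.

**Lemma 1** *Let $y$ and $y'$ be feasible solutions of the subtour relaxation on two vertex sets that share exactly two vertices $u,v$, and suppose that $y_{uv}=y'_{uv}=1$. Then $y+y'$, with the value of $uv$ reset to zero, is feasible on the union of the two sets.*

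*Proof* The degree equations clearly hold. A cut separating $u$ from $v$ receives at least 1 from each solution. Any other cut induces a proper cut, not containing $uv$, in at least one of the two sets, and so receives at least 2. □

**Theorem 1** *Let $k\ge1$, $m=2^k$ and $n=m^2+4m-3$. There is a metric instance on $n$ vertices, with a half-integral basic optimal solution $x^*$, such that the subtour bound and the optimal tour cost both equal $n$, while every tour compatible with $x^*$ costs at least*
$$n+(m-1)^2\ \ge\ 2n-6\sqrt n .$$
*Moreover, an arbitrarily small perturbation of the costs, which keeps them metric, makes $x^*$ the unique optimal solution.*

*Proof* We define *gadgets* of order $0,\dots,k$. Each vertex has a *height* $h\in\{0,\dots,m\}$, and each gadget has a lower terminal of height 0 and an upper terminal of height $m$.

- A gadget of order 0 is a path of $m$ edges of value 1, whose vertices have heights $0,1,\dots,m$. Its ends are its terminals.
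- A gadget of order $j+1$ consists of two disjoint gadgets $G'$, $G''$ of order $j$, and a new lower terminal $a$ and upper terminal $b$. Let $a',a''$ and $b',b''$ be the lower and upper terminals of $G'$ and $G''$. The six edges of the triangles $aa'a''$ and $bb'b''$ receive the value $1/2$.

To obtain $x^*$, take a gadget of order $k$ and join its terminals by one more path of $m$ edges of value 1, with new inner vertices of heights $1,\dots,m-1$. A gadget of order $j$ has $2^j(m+3)-2$ vertices, so there are $n$ vertices in all.

We claim that any gadget, together with an edge of value 1 between its terminals, is feasible. For order 0 this is a circuit. For order $j+1$, start from the familiar point of SEP(6) formed by two triangles of value $1/2$ and three edges $ab$, $a'b'$, $a''b''$ of value 1. Then apply Lemma 1 at $a'b'$ and at $a''b''$. One further application shows that $x^*\in\mathrm{SEP}(n)$.

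For $u\ne v$, let
$$c(u,v)=\max\{1,\ |h(u)-h(v)|\}.$$
This is a metric. All costs are at least 1, and the edges of positive value cost exactly 1. Hence $x^*$ is optimal, with cost $n$. There is also a tour of cost $n$. Indeed, each height occurs at least twice, so we can climb from 0 to $m$ through one vertex of each height, and then collect the remaining vertices in non-increasing order of height.

Next we list some tight sets. The two ends of any edge of value 1 form a tight set, and so does the vertex set of any gadget. In a gadget of positive order, let $D$ be the union of the vertex sets of $G'$ and $G''$. Then $D$, $D\cup\{a\}$ and $D\cup\{b\}$ are tight as well.

Let $F$ be the face of SEP($n$) on which every set tight at $x^*$ is tight and every variable vanishing at $x^*$ vanishes. Any $y\in F$ agrees with $x^*$ on the edges of value 1. Suppose that it agrees with $x^*$ inside $G'$ and $G''$. The degree equations at $a'$ and $a''$ give $y_{aa'}=y_{aa''}=1-y_{a'a''}$, and the tightness of $D$ and $D\cup\{a\}$ gives $y_{aa'}+y_{aa''}=1$. So all three values are $1/2$, and the same holds for $bb'b''$. By induction $F=\{x^*\}$, and $x^*$ is basic.

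Now consider a compatible tour. We show by induction that it traverses each gadget as a path from one terminal to the other. For order 0, this holds because the tour uses every edge of value 1. For positive order, the tour traverses $D$ as a path, and it has exactly one edge between $a$ and $D$ and exactly one between $b$ and $D$. It therefore visits $a$, then one of $G'$ and $G''$, then the other, and then $b$.

Three edges link these four pieces, and all their ends have height 0 or $m$. Suppose that the first two each join vertices of equal height. Then the tour climbs through one smaller gadget and descends through the other, so the third edge runs from height 0 to height $m$. Thus one of the three edges costs $m$. There are $m-1$ gadgets of positive order, and they have different linking edges. The tour therefore costs at least $n+(m-1)^2=2n-6m+4$, and $m\le\sqrt n$.

Finally, let $g_e$ be 1 if $x^*_e>0$ and 2 otherwise, plus the number of tight sets $S$ with $e\in\delta(S)$. Then $g$ is a metric, and the minimisers of $g\cdot y$ over SEP($n$) are precisely the points of $F$. So, for every $\varepsilon>0$, the metric $c+\varepsilon g$ has $x^*$ as its unique optimal solution. □

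**Example** For $k=4$, the optimal tour costs 317 and every compatible tour costs at least 542. The ratio already exceeds $1.7$.

### 3.2 A matching upper bound

We will need the splitting-off theorem.

**Proposition 2** (Lovász [11]) *Let $v$ be a vertex of even degree in a multigraph in which any two vertices other than $v$ are joined by $k\ge2$ edge-disjoint paths. The edges at $v$ can be paired so that replacing each pair $uv,vu'$ by an edge $uu'$, and deleting $v$, leaves a $k$-edge-connected multigraph.*

The next lemma is a form of a result of Okamura [12] on removable cycles. We include a short proof.

**Lemma 2** *Let $G$ be a 4-regular, 4-edge-connected multigraph with at least two vertices, and let $e_1,\dots,e_4$ be the edges at a vertex $o$. The edges of $G$ can be partitioned into closed trails $W_1$ and $W_2$ such that $W_1$ contains $e_1,e_2$ and visits every vertex, and $W_2$ contains $e_3,e_4$.*

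*Proof* Such a graph has no loops. If it has two vertices, the claim is obvious. Otherwise, apply Proposition 2 at a vertex $v\ne o$, letting any new edge at $o$ inherit the label of the edge at $o$ that it replaces. Take the two trails given by induction, and restore $v$.

If $W_1$ visits $v$, we are done. If not, $W_2$ passes through $v$ twice, and so contains a closed subtrail through $v$ that avoids $o$. This subtrail contains a vertex other than $v$, which lies on $W_1$. We can therefore transfer the subtrail to $W_1$. □

**Theorem 2** *If the costs are metric and $x\in\mathrm{SEP}(n)$ is half-integral, then some tour compatible with $x$ costs at most $2\,c\cdot x$.*

*Proof* Let $G$ be the multigraph with $2x_e$ copies of each edge $e$. It is 4-edge-connected, and exactly four edges leave each tight set. We prove the following by induction on $|S|$.

> Let $S$ be strong, and number the edges leaving it $e_1,\dots,e_4$ in any way. If $v_i$ is the end of $e_i$ in $S$, there is a $v_1$–$v_2$ route for $S$ of cost at most $2w(S)-c(v_3,v_4)$.

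This is trivial for singletons. Otherwise, shrink each child of $S$ to a vertex, shrink $V\setminus S$ to a vertex $o$, and apply Lemma 2. We expand $W_1$ into a walk from $v_1$ to $v_2$, and $W_2$ into a walk from $v_3$ to $v_4$, as follows.

The two trails together pass through each child $U$ twice. On the first pass of $W_1$, we use the route for $U$ given by induction, between the vertices at which that pass enters and leaves. The other pass uses the other two edges leaving $U$, and there we move directly from entry to exit. The two passes cost at most $2w(U)$ in total. Every edge of $G$ between two children is used once, so the two walks cost at most $2w(S)$. The second walk costs at least $c(v_3,v_4)$.

Shortcut the first walk so that the children are listed in order of first visit, each in the ordering of its route. If $S$ is not linear, this ordering is compatible by Proposition 1. If $S$ is linear, then by (3) the walk starts in $U_1$ or $U_k$ and moves only between consecutive children. The first visits then occur in the numbered order or its reverse, and the ordering is again compatible.

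Applying the claim to $V_0$ and adding $e_1$ and $e_2$ gives, after shortcutting, the required tour. □

By Theorems 1 and 2, the supremum of the ratio over metric instances and half-integral basic optimal solutions is exactly 2.

## 4 An algorithm for finding a good compatible tour

In this section the costs are metric and $x$ is an arbitrary point of SEP($n$). Let $\Delta$ be the largest edge cost, which we may assume to be positive, and let $\eta=\Delta/n$. We choose $r$ to be an end of an edge of cost $\Delta$.

For a vertex $p$ and a vector $\nu$ indexed by vertices, write $c(p,\nu)=\sum_v\nu(v)c(p,v)$. For a strong set $S$, define
$$\mu_S(v)=x(\{v\},V\setminus S)\qquad(v\in S).$$
These values sum to 2. A *half* of $\mu_S$ is a vector $\lambda$ with $0\le\lambda\le\mu_S$ whose entries sum to 1.

Like the dynamic program in [4], our algorithm stores paths indexed by their ends. Ours need not be optimal, but they must be cheap on average.

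**Definition 3** A *table* for a strong set $S$ stores an $s$–$p$ route for every pair $(s,p)\in S\times S$. Let $f_S(s,p)$ be the cost of this route. The table is *good* if
$$\sum_{s\in S}\lambda(s)f_S(s,p)+c(p,\mu_S+\lambda)\ \le\ 3w(S)+(|S|-1)\eta\tag{4}$$
for every $p\in S$ and every half $\lambda$ of $\mu_S$.

The second term on the left is a reserve, which pays for moving through $S$ when larger sets are treated.

The table of a singleton is good. For a larger strong set $S$, the algorithm repeatedly picks a pair $(p,\lambda)$ violating (4) and goes through three phases. It constructs a distribution on certain arborescences, converts them into routes, and uses these routes to improve the table. The triple $(S,p,\lambda)$, with $|S|\ge2$, is fixed in the first two phases.

### 4.1 Phase 1: constructing forks

The maximal strong subsets of $S\setminus\{p\}$ will be called *blocks*. The blocks and $\{p\}$ partition $S$, and we call them the *parts*. Add two new vertices $\sigma$ and $\tau$. Create an *inner arc* $(u,v)$ for each ordered pair of vertices in different parts, and *final arcs* $(v,\sigma)$ and $(v,\tau)$ for each $v\in S$.

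An *orientation* is a non-negative vector $z$ on the arcs with the following properties:

- $z(u,v)+z(v,u)=x_{uv}$ for every inner arc;
- $z(v,\sigma)=\lambda(v)$ and $z(v,\tau)=\mu_S(v)-\lambda(v)$ for every $v\in S$;
- the total value entering $p$ is 0, and the total value entering each block is 1.

Since the parts are tight, the total value leaving $p$ is then 2, and the total value leaving each block is 1.

**Definition 4** A *fork* is a set of arcs that, once each block is shrunk to a vertex, forms a spanning arborescence rooted at $p$ in which exactly two arcs leave $p$, and the paths to $\sigma$ and $\tau$ share only $p$. The union of these two paths is the *spine*. All other arcs of the fork are *side arcs*.

Note that every side arc joins two blocks.

Forks are directed relatives of the 1-trees of Held and Karp [9] and the $k$-path trees of Arkin and Hassin [2]. We obtain them by matroid intersection, as Boyd and Sebő [3] did for 1-trees with partition constraints.

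**Proposition 3** (Edmonds [6]) *A vector lying in the base polytopes of two matroids is a convex combination of incidence vectors of common bases.*

For rational data and the matroids below, such a combination, with affinely independent terms, can be computed in polynomial time [8].

**Lemma 3** *An orientation exists, and every orientation is a convex combination of incidence vectors of forks.*

*Proof* By (2), there is a flow of value 2 from $p$ to $V\setminus S$ with capacities $x$. Let $\varphi(u,v)=-\varphi(v,u)$ be the net flow from $u$ to $v$. It saturates $\delta(\{p\})$ and $\delta(S)$ in the outward direction, and the net flow into each block is zero. Since blocks are tight, setting $z(u,v)=(x_{uv}+\varphi(u,v))/2$ on the inner arcs gives an orientation.

Now let $z$ be any orientation, and discard the arcs entering $p$. We use two matroids on the remaining arcs.

- A base of the first has exactly one arc entering each block, one entering $\sigma$ and one entering $\tau$.
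- A base of the second consists of two arcs leaving $p$ and a spanning tree of a multigraph $M$. We form $M$ from the arcs not incident with $p$ by ignoring directions, shrinking the blocks, and identifying $\sigma$ with $\tau$.

Clearly $z$ lies in the first base polytope. For the second, the arcs leaving $p$ have values at most 1 and total value 2. Let the identified vertex of $M$ stand for the tight set $V\setminus S$. Any $j\ge1$ vertices of $M$ then stand for disjoint tight sets, whose union $W$ avoids $p$. The arcs among them have total value
$$j-\tfrac12x(\delta(W))\le j-1,$$
with equality when $W=V\setminus\{p\}$. These are the constraints of the spanning tree polytope, so Proposition 3 applies.

It remains to check that a common base is a fork. After shrinking, a directed circuit would contain only blocks, and would give a circuit in the tree. So the base is an arborescence rooted at $p$. If the paths to $\sigma$ and $\tau$ shared a block, their portions after the last shared block would also give a circuit in the tree. □

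For a distribution on forks, let $b(u,v)$ be the probability that $(u,v)$ is a side arc. The next lemma makes $b$ almost symmetric. This will allow the reserve of a block to pay for the detours that start in it.

**Lemma 4** *For every integer $N\ge1$, there is a distribution on forks whose arc probabilities form an orientation, and such that*
$$|b(u,v)-b(v,u)|\le 2x_{uv}/N$$
*for every inner arc. For rational data, it can be computed in time polynomial in $N$ and the input size.*

*Proof* Start with any orientation $z^0$. Given $z^i$, decompose it by Lemma 3, and let $b^i$ be the resulting side arc probabilities. Keep the values of the final arcs, and on the inner arcs put
$$z^{i+1}(u,v)=z^i(u,v)+\tfrac12\bigl(b^i(v,u)-b^i(u,v)\bigr).$$

This vector is non-negative, since $b^i\le z^i$. The sums over opposite arcs and the values at $p$ do not change. If the spine meets a block with probability $\theta$, then the expected numbers of side arcs entering and leaving that block are both $1-\theta$. So the total value entering the block does not change either, and $z^{i+1}$ is an orientation.

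Take the average of the distributions for $i=0,\dots,N-1$. Its arc probabilities form an orientation, and by telescoping
$$b(v,u)-b(u,v)=\frac2N\bigl(z^N(u,v)-z^0(u,v)\bigr).$$
Both values on the right lie in $[0,x_{uv}]$, which gives the bound.

Each decomposition uses affinely independent 0-1 vectors. By Cramer's rule, each iteration therefore adds only polynomially many bits, in $n$, to a common denominator of $z^i$. □

From now on we use this distribution with $N=4n^2$, and consider only forks of positive probability. These forks respect the tight sets, in the following sense.

**Lemma 5** *Let $T\subseteq S$ be a tight set that is not contained in a block. Then $T$ is a union of parts. In every fork, exactly two arcs cross between $T$ and its complement, and both are spine arcs.*

*Proof* Since blocks are strong, $T$ contains each block that it meets. The expected number of arcs crossing $T$ is thus $x(\delta(T))=2$. It suffices to show that every fork has at least two spine arcs crossing $T$.

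If $p\in T$, each path of the spine leaves $T$, and we are done.

Suppose that $p\notin T$. Then $T$ is not strong, as otherwise it would lie in a block. By Proposition 1, it is a union of consecutive children of a linear set $S'$. This is the smallest strong set containing $T$, so $S'\subseteq S$. Also $p\in S'$, as otherwise $S'$ would lie in a block.

Let $T'$ be the union of the child of $S'$ containing $p$ and all children lying between that child and $T$. Both $T'$ and $T'\cup T$ are tight and contain $p$. An arc crossing $T$ crosses one of these two sets, so it is a spine arc by the first case. Some arc of the fork enters $T$, and the spine path containing that arc must leave $T$ again. □

### 4.2 Phase 2: converting forks into routes

The second phase follows the spine once and each side arc twice, inserting a stored route at every block.

**Lemma 6** *Given good tables for all blocks, one can construct a distribution on routes for $S$ that end at $p$ and start at $s$ with probability $\lambda(s)$, whose expected cost $C$ satisfies*
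$$C+c(p,\mu_S+\lambda)\ \le\ 3w(S)+\bigl(|S|-\tfrac32\bigr)\eta .$$
*For rational data, this takes polynomial time.*

*Proof* For a block $U$ and $v\in U$, let $\alpha_U(v)$ be the probability that the spine enters $U$ at $v$, and $\beta_U(v)$ the probability that it leaves $U$ from $v$. Put
$$\gamma_U(v)=\sum_u b(u,v),\qquad \gamma'_U(v)=\sum_u b(v,u).$$
Since the arc probabilities form an orientation,
$$\mu_U=\alpha_U+\beta_U+\gamma_U+\gamma'_U.\tag{5}$$
Let $s_U$ be the head of the unique arc of the fork entering $U$. Its distribution is $\alpha_U+\gamma_U$, which is a half of $\mu_U$. Choose a vertex $p_U\in U$ that maximises $c(p_U,\alpha_U)$. This choice is the same for all forks.

Given a fork, we build one walk for each path of the spine. The walk starts at $p$ and follows the path as far as the tail of its final arc. On first reaching a block $U$, which happens at $s_U$, it does the following.

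1. It follows the stored route for $U$ from $s_U$ to $p_U$.
2. For each side arc $(u,v)$ leaving $U$, it moves from $p_U$ to $u$ and then to $v$. It treats the block containing $v$ recursively, which brings it back to $v$, and returns through $u$ to $p_U$.
3. It moves from $p_U$ to the tail of the spine arc leaving $U$, or to $s_U$ if $U$ is not on the spine.

Let $s$ and $t$ be the tails of the arcs entering $\sigma$ and $\tau$. Their distributions are $\lambda$ and $\mu_S-\lambda$. Reverse the walk ending at $s$ and append the other one, obtaining a walk from $s$ to $t$. Order $S$ by listing $p$ where the two walks meet, and each block where its stored route is traversed, in the order of that traversal.

This ordering is compatible. A tight set inside a block is consecutive because the stored route, or its reverse, is used. For any other tight set $T\subseteq S$, extend the walk by the two final arcs. It then changes parts only along arcs of the fork, and it uses each spine arc once. By Lemma 5 it enters $T$ only once, so $T$ is consecutive. Adding a last move from $t$ to $p$ and shortcutting therefore gives an $s$–$p$ route.

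We now bound the cost. Let $C_1$ be the expected cost of the inner arcs of the spine, and $C_2$ that of the side arcs. Then
$$w(S)=C_1+C_2+\sum_U w(U).\tag{6}$$
The moves along arcs have expected cost $C_1+2C_2$, and the last move has expected cost $c(p,\mu_S-\lambda)$.

Consider the moves inside a block $U$. Apply (4) to $U$, with the vertex $p_U$ and the half $\alpha_U+\gamma_U$. By (5), step 1 has expected cost at most
$$3w(U)+(|U|-1)\eta-c(p_U,\ 2\alpha_U+\beta_U+2\gamma_U+\gamma'_U).$$
Steps 2 and 3 contribute $2c(p_U,\gamma'_U)$ and $c(p_U,\beta_U+\gamma_U)$. The total for $U$ is thus at most
$$3w(U)+(|U|-1)\eta-2c(p_U,\alpha_U)+c(p_U,\gamma'_U-\gamma_U).$$

For each edge $uv$, at most one of $b(u,v)-b(v,u)$ and its negative is positive. Hence, by Lemma 4,
$$\sum_U c(p_U,\gamma'_U-\gamma_U)\le\Delta\sum_{e\in E}\frac{2x_e}{N}=\frac{2n\Delta}{N}=\frac\eta2 .$$
There is at least one block, so $\sum_U(|U|-1)\le|S|-2$. Altogether,
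$$C+c(p,\mu_S+\lambda)\le C_1+2C_2+3\sum_Uw(U)+2\Bigl(c(p,\mu_S)-\sum_Uc(p_U,\alpha_U)\Bigr)+\bigl(|S|-\tfrac32\bigr)\eta .$$
In view of (6), it remains to prove that
$$c(p,\mu_S)\le C_1+\sum_Uc(p_U,\alpha_U).\tag{7}$$

Follow the distance from $p$ along the two paths of the spine. It starts at zero and ends at $c(p,s)$ and $c(p,t)$, whose expected sum is $c(p,\mu_S)$. Along an inner arc, it increases by at most the cost of that arc. Taking expectations gives
$$c(p,\mu_S)\le C_1+\sum_U\bigl(c(p,\beta_U)-c(p,\alpha_U)\bigr).$$
The entries of $\alpha_U$ and of $\beta_U$ have the same sum $\theta$, and blocks with $\theta=0$ contribute nothing. Otherwise, for $v\in U$, the triangle inequality and the choice of $p_U$ give
$$\theta\,c(p,v)\le c(p,\alpha_U)+c(v,\alpha_U)\le c(p,\alpha_U)+c(p_U,\alpha_U).$$
Multiplying by $\beta_U(v)/\theta$ and summing over $v$, we obtain $c(p,\beta_U)-c(p,\alpha_U)\le c(p_U,\alpha_U)$. This proves (7). □

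### 4.3 Phase 3: improving the tables

In the third phase, for each $s$ with $\lambda(s)>0$, we take the cheapest route starting at $s$ among those produced by Lemma 6. It replaces the stored $s$–$p$ route if it is cheaper. We can now prove the general upper bound.

**Theorem 3** *If the costs are metric, then for every $x\in\mathrm{SEP}(n)$ some tour compatible with $x$ costs at most $3\,c\cdot x$. If $c$ and $x$ are rational, such a tour can be found in deterministic polynomial time.*

*Proof* Treat the strong sets in order of increasing size. Initialise the table for $S$ from any compatible ordering, so that each stored route costs at most $n\Delta$.

For fixed $p$, the left side of (4) is linear in $\lambda$, and can be maximised over all halves greedily. So we can either confirm that the table is good or find a violating pair $(p,\lambda)$. In the latter case, we carry out the three phases. By Lemma 6, the left side of (4) for this pair falls by more than $\eta/2$. Since the entries of $\lambda$ sum to 1, the cost of some stored route falls by more than $\eta/2$.

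There are at most $n^2$ stored routes, and their costs are non-negative and never increase. The table is therefore good after at most $2n^4$ rounds. For rational data, every round takes polynomial time, and there are fewer than $2n$ strong sets.

Finally, consider the good table for $V_0$, and write $\mu=\mu_{V_0}$. Then $c\cdot x=w(V_0)+c(r,\mu)$. Choose $p$ with $c(r,p)=\Delta$, and let $\lambda=\mu/2$. Closing the stored $s$–$p$ route through $r$ and shortcutting gives a compatible tour of cost at most $c(r,s)+f_{V_0}(s,p)+\Delta$. By (4), the average of these costs with weights $\lambda(s)$ is at most
$$3\,c\cdot x-\tfrac52c(r,\mu)-\tfrac32c(p,\mu)+\Delta+(n-2)\eta .$$
The triangle inequality gives $c(r,\mu)+c(p,\mu)\ge2\Delta$, and $(n-2)\eta<\Delta$. So the cheapest of these tours costs at most $3\,c\cdot x$. □

If $x^*$ is optimal, every tour costs at least $c\cdot x^*$. For metric costs, the compatible tour heuristic therefore has ratio at most 3, whichever optimal solution it starts from. For the same reason, Theorem 3 gives a 3-approximation algorithm for the $\mathcal{NP}$-hard problem of finding a best tour compatible with such an $x^*$.

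## 5 Concluding remarks

We have shown that, for metric instances, the worst-case ratio of the compatible tour heuristic lies between 2 and 3. In particular it is finite, and it is not $5/3$. For half-integral solutions it equals 2.

The triangle inequality cannot be dropped. In the instance of Theorem 1, raise all costs greater than 1 to an arbitrarily large number. Then $x^*$ and the optimal tour keep their costs, while every compatible tour uses an expensive edge.

We have not determined the exact ratio for general $x^*$, and we conjecture that it is 2. The proof of Theorem 2 prescribes both ends of the route through each tight set. The proof of Theorem 3 prescribes one end and only the distribution of the other, and it must then pay for passing through the vertices $p_U$. A fractional counterpart of Lemma 2 might remove this loss. It would also be interesting to know how the algorithm of Sect. 4 compares with the branch-and-cut algorithm of [7] on benchmark instances.
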